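# The Tradeoff Between Batches and Queries in Learning Linear Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are bought in batches, one wants to know how many queries a given number of batches requires. We study this question for linear separators in $\mathbb R^d$, under arbitrary distributions, for a learner that may query any point. The familiar rate for $k$ batches and error $\epsilon$ is $\epsilon^{-1/k}$. We prove that this rate is unattainable, and that already for Boolean features the optimal rate is $\epsilon^{-2/(k+1)}$. We also locate the transition between the two rates. If the margin is $2^{-\Lambda}$, the optimal number of queries is $\tilde\Theta(d\,\Lambda^{1-1/k}\epsilon^{-1/k})$, for all $\Lambda$ from polylogarithmic size up to $\epsilon^{-1/(k+1)}$. An efficient algorithm attains this bound, with no dependence on the disagreement coefficient. As a consequence, we determine the asymptotically optimal cost of learning when each batch carries a large set-up fee.

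## 1 Introduction

A laboratory that tests candidate formulations runs them one plate at a time. Each plate takes days, so only a few plates can be run in sequence. On the other hand, the laboratory is not confined to specimens it has collected, since it can mix new ones. It therefore wants to know how large the plates must be if it designs its own experiments but may look at the results only two or three times.

Yang and Carbonell [1] developed a theory of this kind of tradeoff for learners that query sampled examples. They showed that $k$ batches and $\tilde O(k\,d\,\theta^{1-1/k}\epsilon^{-1/k})$ labels suffice in the realizable case, where $d$ is the VC dimension and $\theta$ is the disagreement coefficient. They also asked about margin-based methods, and about the joint tradeoff among queries, rounds and time. For linear separators under general distributions, however, $\theta$ can be of order $1/\epsilon$, and then labels of sampled examples may give no savings at all [2].

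For sequential learners, stronger queries remove this obstacle. Kane, Lovett, Moran and Zhang [3] showed that comparisons between examples give exponential savings when the features have bounded precision. Hopkins, Kane, Lovett and Mahajan [4] showed that $\tilde O(d\log(1/\epsilon))$ synthesized queries suffice under every distribution.

With only $k$ batches, counting the possible answers gives a lower bound of roughly $d\epsilon^{-1/k}$. This is the right order for thresholds, and it matches the exponent in [1]. To our knowledge, no stronger lower bound was known for unrestricted queries. Batches have also been studied under distributional or noise assumptions [5, 6], in one-bit compressed sensing [7], for univariate polynomial thresholds with derivative queries [8], and for axis-aligned partitions [9]. These works do not determine the distribution-free tradeoff for linear separators.

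Our main result, Theorem 5.1, is that the counting bound is far from the truth. Even for a known distribution on $\{0,1\}^d$, learning targets of margin $2^{-\Lambda}$ in $k$ batches requires

$$\tilde\Omega\Big(d\,\min\big\{\Lambda^{1-1/k}\epsilon^{-1/k},\ \epsilon^{-2/(k+1)}\big\}\Big)$$

queries. Theorem 3.1 attains the first term under every distribution on $\mathbb R^d$. Its bound has the same form as that of [1], with the disagreement coefficient replaced by the *logarithm* of the inverse margin. Theorem 4.1 observes that the method of [3] attains the exponent of the second term for features of bounded precision, with no margin assumption. For example, the optimal exponent for Boolean features is $2/3$ with two batches and $1/2$ with three, where counting suggests $1/2$ and $1/3$.

## 2 Definitions and Notation

For nonzero $w\in\mathbb R^d$, let $h_w(x)=+1$ if $\langle w,x\rangle\ge0$, and $h_w(x)=-1$ otherwise. There is an unknown target $w$ and a distribution $\mathcal D$ on $\mathbb R^d\setminus\{0\}$. The error rate of a classifier $h$ is $\mathrm{er}(h)=P_{X\sim\mathcal D}(h(X)\ne h_w(X))$.

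A *query* is any $z\in\mathbb R^d$, and its answer is $h_w(z)$. This covers requests for the label of an example $x$, and also *comparisons* $z=x-x'$ of two examples. A *$k$-batch algorithm with budget $n$* has unlimited unlabeled data and may be randomized. It submits at most $k$ batches containing at most $n$ queries in total, and chooses each batch using only the answers to earlier ones. It *learns* the target if it returns a classifier with error rate at most $\epsilon$, with probability at least $1-\delta$.

Throughout, $\epsilon\le1/4$, $\delta\le1/3$, $[M]=\{1,\dots,M\}$, and $L=\log_2(kd/(\epsilon\delta))$. Tildes hide powers of $L$.

**Definition 2.1.** *A point $x$ has margin $\gamma$ if $|\langle w,x\rangle|\ge\gamma\|w\|\|x\|$. For $0<\gamma\le1/2$, write $\Lambda=\log_2(1/\gamma)$.*

Both of our algorithms label a *pool* of $N=O(dL/\epsilon)$ independent examples exactly. By [10], we can choose such an $N\ge(3/\epsilon)\ln(3/\delta)$ so that, with probability at least $1-\delta/3$, every separator that agrees with $h_w$ on the pool has error rate at most $\epsilon$.

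## 3 Learning with a Margin: k-batch Dither

We start with the case in which nearly all examples have some margin, possibly a very small one. The algorithm measures $\langle w,y\rangle$ for a few examples $y$, with errors that have mean zero and are proportional to the quantity measured. It then extends the measurements to most of the pool by least squares. The use of a random reference vector comes from [4], random thresholds are standard in one-bit sensing [11], and the leverage score argument follows [12].

For a parameter $\eta\in(0,1)$, set

$$\delta'=\frac{\delta}{3k},\qquad \rho=\sqrt{2\ln(8N/\delta')},\qquad T_0=\lceil34\rho^2d/\eta\rceil,\qquad T=T_0\lceil\log_2(4/\delta')\rceil .$$

Let $\Gamma$ be the set of integer powers of two in $[\gamma\delta'/8,\ 16/\delta']$.

---

Algorithm: $k$-batch Dither

1. Let $U$ be the pool, with each point scaled to unit length.
2. Repeat $k-1$ times, while $U$ is nonempty:
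   - (a) Draw, independently, $g\sim\mathcal N(0,I)$, points $y_1,\dots,y_T$ uniform in $U$, and $t_1,\dots,t_T$ uniform in $[-1,1]$.
   - (b) In one batch, query $y_i+\tau g$, $y_i-\tau g$ and $y_i+t_i\tau g$ for all $i\le T$ and $\tau\in\Gamma$.
   - (c) Let $\tau_i$ be the least $\tau$ for which the first two answers differ (or $\max\Gamma$ if there is none). Let $Y_i=\tau_i\,h_w(y_i+t_i\tau_ig)$.
   - (d) For each $x\in U$ in the span of the $y_i$, choose coefficients with $\sum_ic_iy_i=x$ that minimize $s(x)=(\sum_ic_i^2\tau_i^2)^{1/2}$. If $|\sum_ic_iY_i|>\rho\,s(x)$, label $x$ by the sign of this sum and remove it from $U$.
3. Query every point left in $U$.
4. Return a separator consistent with all the labels.

---

**Theorem 3.1.** *Suppose $X\sim\mathcal D$ has margin $\gamma$ with probability at least $1-\epsilon$. Then for every $k\ge1$, the target can be learned in $k$ batches with budget*

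$$O\big(k\,d\,\Lambda^{1-1/k}\epsilon^{-1/k}L^3\big).$$

*Proof.* If $\Lambda\epsilon\ge1$, querying the whole pool meets the bound. Otherwise, run $k$-batch Dither with $\eta=(\Lambda\epsilon)^{1/k}$. We claim that in each iteration, with probability at least $1-\delta'$, no wrong label is assigned and at most $\eta|U|$ points of margin $\gamma$ remain.

Rescale $w$ by a positive factor so that $|\langle w,g\rangle|=1$. The absolute value of a standard normal variable lies in $[\delta'/8,8/\delta']$ with probability at least $1-\delta'/4$, so the same is true of $\|w\|$. Condition on such a $g$, and write $v_x=\langle w,x\rangle$. Almost surely, no $|v_x|$ with $x\in U$ belongs to $\Gamma$.

Let $\tau(x)$ be the least element of $\Gamma$ exceeding $|v_x|$. The answers at $y\pm\tau g$ differ exactly when $|v_y|<\tau$, so $\tau_i=\tau(y_i)$. Moreover, every $x$ of margin $\gamma$ has $|v_x|\ge\gamma\delta'/8$, and hence $\tau(x)\le2|v_x|$.

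Given the $y_i$, the variables $Y_i\in\{\pm\tau_i\}$ are independent with $\mathbb EY_i=v_{y_i}$, and the coefficients $c_i$ are fixed. By Hoeffding's inequality and a union bound, with probability at least $1-2Ne^{-\rho^2/2}=1-\delta'/4$, every $x$ considered in Step (d) satisfies

$$\Big|\sum_ic_iY_i-v_x\Big|\le\rho\,s(x).$$

On this event, all assigned labels are correct, and $x$ is labeled whenever $|v_x|>2\rho s(x)$. In particular, a point of margin $\gamma$ is labeled whenever

$$q(x):=s(x)^2/\tau(x)^2<1/(16\rho^2).$$

We set $q(x)=\infty$ for points outside the span.

Put $\tilde x=x/\tau(x)$. Then $q(x)$ is the least squared norm of a coefficient vector expressing $\tilde x$ in terms of the $\tilde y_i$. Now consider any $T_0+1$ vectors in $\mathbb R^d$, arranged as the rows of a matrix, and let $q_i$ be this quantity for row $i$ relative to the other rows. By the Sherman–Morrison formula, $q_i/(1+q_i)$ is the $i$th diagonal entry of the orthogonal projection onto the column space (the entry is $1$ if $q_i=\infty$). These entries sum to at most $d$.

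By exchangeability, a uniform point of $U$ therefore has $q\ge1/(16\rho^2)$ relative to $T_0$ independent uniform points with probability at most

$$\frac{d(1+16\rho^2)}{T_0+1}\le\frac\eta2.$$

By Markov's inequality, a group of $T_0$ points leaves more than $\eta|U|$ such points with probability at most $1/2$. The sample consists of $\lceil\log_2(4/\delta')\rceil$ independent groups, and adding points can only decrease $q$. This step thus fails with probability at most $\delta'/4$, and the claim follows.

By a Chernoff bound, with probability at least $1-\delta/3$, at most $2\epsilon N$ pool points lack margin $\gamma$. Together with the claim, this shows that with probability at least $1-2\delta/3$, all labels are correct and Step 3 makes at most $\eta^{k-1}N+2k\epsilon N$ queries. Each earlier batch has $3T|\Gamma|=O(d\Lambda L^3/\eta)$ queries. Substituting $\eta$ gives the stated budget, and we halt if it would be exceeded. The choice of $N$ completes the proof. $\square$

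The computation consists of least squares problems and one linear program. The algorithm also handles affine separators with ordinary membership queries. After we append a constant coordinate, each query in Step (b) almost surely lies off the boundary and has a nonzero last coordinate, so it can be rescaled to a point of the original space.

When $k=1$, the theorem gives the passive learning rate. Whenever $\Lambda$ is polylogarithmic, it gives $\tilde O(kd\epsilon^{-1/k})$. This includes the uniform distribution on $\Theta(1/\epsilon)$ equally spaced points of a circle. There, targets of margin $\Theta(\epsilon^2)$ already require $\Omega(1/\epsilon)$ labels of sampled examples [2].

## 4 Learning without a Margin: k-batch Compare

The previous algorithm guesses the scale of $\langle w,y\rangle$, and pays for each guess. Without a margin there is no bounded list of scales to try. Instead, one can measure examples against each other. The algorithm and the inference argument in this section are those of [3], run with larger samples as in [8]. We include the short proof to obtain the exponent that Section 5 shows to be optimal.

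Suppose the features are integers in $[-V,V]$. Let $D=O(d\log(2dV))$ be the least positive integer with $2^{D-1}>(4VD+1)^d$.

---

Algorithm: $k$-batch Compare

1. Let $U$ be the pool.
2. Repeat $k-1$ times, while $U$ is nonempty:
   - (a) Draw $\lceil\log_2(3k/\delta)\rceil$ independent groups, each of $T=\lceil4D/\eta\rceil$ independent uniform points of $U$.
   - (b) In one batch, query $y$ and $y-y'$ for all $y,y'$ in the same group.
   - (c) Label and remove each $x\in U$ on which all separators consistent with the answers agree.
3. Query every point left in $U$, and return a consistent separator.

---

**Theorem 4.1.** *For every distribution on $\{-V,\dots,V\}^d$ and every $k\ge1$, every target can be learned in $k$ batches of labels and comparisons with budget*

$$O\big(k\,d^{2k/(k+1)}\epsilon^{-2/(k+1)}L^2\log^2(2dV)\big).$$

*Proof.* If $D^2\ge N$, query the whole pool. Otherwise, run $k$-batch Compare with $\eta=(D^2/N)^{1/(k+1)}$.

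Take any $D$ points with the same label, and order them as $y_1,\dots,y_D$ by nondecreasing $|\langle w,y_i\rangle|$. The differences $y_{i+1}-y_i$ have $2^{D-1}$ subset sums, all in $\{-2VD,\dots,2VD\}^d$, so two of these sums coincide. Hence $\sum_{i\le t}\sigma_i(y_{i+1}-y_i)=0$ for some $t<D$ and some $\sigma_i\in\{-1,0,1\}$ with $\sigma_t=-1$. Adding the telescoping sum for $y_{t+1}-y_1$ gives

$$y_{t+1}=y_1+\sum_{i<t}(1+\sigma_i)(y_{i+1}-y_i).$$

The coefficients are nonnegative, so the labels and comparisons of $y_1,\dots,y_t$ determine the label of $y_{t+1}$.

It follows that, in any list of points, fewer than $2D$ have labels that are not determined by the queries on the others. By exchangeability, one group leaves an expected fraction at most $2D/(T+1)\le\eta/2$ of $U$ undetermined. Markov's inequality and the independence of the groups show that, with probability at least $1-\delta/3$, every iteration leaves at most an $\eta$ fraction of $U$.

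The last batch then has at most $\eta^{k-1}N=D^2/\eta^2$ queries, and each earlier batch has $O(LD^2/\eta^2)$. Substituting $\eta$, $D$ and $N$ gives the result. $\square$

Step (c) can be carried out by linear programming. The exponent arises because a batch of $B$ comparisons involves only about $\sqrt B$ examples. It may seem that well-designed queries should avoid this loss. We now show that they cannot.

## 5 A Lower Bound for Arbitrary Queries

**Theorem 5.1.** *There are constants $c,C>0$ with the following property. Let $\delta=1/3$, $k\ge1$, $d\ge2\lceil\log_2(1/\epsilon)\rceil^2$ and $\Lambda\ge CkL$. There is a distribution $\mathcal D$ on $\{0,1\}^d$ such that any $k$-batch algorithm that learns every target having margin $2^{-\Lambda}$ on the support of $\mathcal D$ must have budget*

$$n\ \ge\ \frac{c\,d}{kL^5}\,\min\big\{\Lambda^{1-1/k}\epsilon^{-1/k},\ \epsilon^{-2/(k+1)}\big\}.$$

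*This holds even if the algorithm knows $\mathcal D$ and may return any classifier.*

The examples will be rank-one matrices $aa^\top$, so that the target is a quadratic form in $a$ and a query is a matrix $Z$. The target is a sum of $k+1$ stages, with rapidly decreasing random scales. Each stage is a small perturbation of a square $\langle u,a\rangle^2$, where $u$ is a hidden vector with entries in $[M]$.

The perturbation forces a query to satisfy $Zu\approx0$ if it is to see past the stage. A query of rank two or more does so with probability about $1/M^2$. A query of rank one does so with probability about $1/M$, but it then meets another square, whose sign it already knows. To learn anything more, it must either pass that stage too or guess its scale. Thus about $M^2$ queries buy only one stage, while each stage removes only a factor of about $M$ from the mass of uncertain examples. Hiding one vector per round is the plan of Nemirovski's lower bound for parallel optimization [13]. The new ingredient is a stage that examples pass much more often than informative queries do.

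We now define the random target. Fix integers $m\ge2$, $r\ge1$, $G\ge1$ and $M\ge\max\{G,4\}$. Let $M_j=M$ for $j\le k$, let $M_{k+1}=G$, and set

$$R=rMG,\qquad Q=8m^2R,\qquad A=2mQM^2,\qquad K=8rm^2A .$$

A vector consists of $r$ *blocks*, each an $m\times m$ matrix. For each block, draw a sign $s$ and, for $j=1,\dots,k+1$, the *stage-$j$ variables*

$$u_j\in[M_j]^m,\qquad \xi_j\in[R]^m,\qquad g_j\in[G].$$

All of these are uniform and independent. Put $\alpha_1=1$ and $\alpha_{j+1}=\alpha_jK^{-2g_j}$. Let $W_j$ be the symmetric part of $u_j(Qu_j+\xi_j)^\top$. This block of the target $w$ is

$$\sum_{j=1}^{k+1}\alpha_jW_j+\alpha_{k+2}\,s\,I .$$

We add a subscript $b$ when the block must be named. An example has $aa^\top$ in one uniformly chosen block and zeros elsewhere, where $a\in\mathbb R^m\setminus\{0\}$ is random and independent of the choice of block. The *core* of a block is the set of its examples with $a$ orthogonal to all of $u_1,\dots,u_{k+1}$. Every example in the core has label $s$.

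**Lemma 5.2.** *Suppose that $P(a\perp u_1,\dots,u_{k+1})\ge9\epsilon$ for every choice of the $u_j\in[M_j]^m$. Then any $k$-batch algorithm with budget $n\le rMG/1000$ has error rate greater than $\epsilon$ on the random target with probability greater than $1/3$.*

*Proof.* The unlabeled data and the algorithm's coins are independent of $w$, so we fix them. Since the blocks of $w$ are symmetric, we may assume that the blocks of each query are symmetric. For a matrix, $\|\cdot\|$ denotes the operator norm. Put $\omega=1/(2m)$.

**Two small-ball estimates.** Let $u$ be uniform in $[M']^m$, and let $e,f$ be orthonormal. Then

$$P\big(|\langle e,u\rangle|<\omega\big)\le\frac1{M'},\qquad P\big(|\langle e,u\rangle|<\omega,\ |\langle f,u\rangle|<\omega\big)\le\frac1{M'^2}.\tag{1}$$

For the first, some coordinate has $|e_i|\ge1/\sqrt m$. Given the other coordinates of $u$, at most one value of $u_i$ satisfies the condition.

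For the second, the Cauchy–Binet formula shows that the matrix with rows $e,f$ has a $2\times2$ submatrix whose determinant is at least $\sqrt2/m$ in absolute value. This submatrix has norm at most $1$, so its least singular value is at least $\sqrt2/m$. Any two points of $(-\omega,\omega)^2$ are less than $\sqrt2/m$ apart. So, given the other coordinates of $u$, at most one pair of values satisfies the condition.

**The contribution of later stages.** For a nonzero block $Z$ of a query, define its *tail after stage $j$* as

$$T=\sum_{i=j+1}^{k+1}\alpha_i\langle W_i,Z\rangle+\alpha_{k+2}\,s\operatorname{tr}Z .$$

We have $|\langle W_i,Z\rangle|=|(Qu_i+\xi_i)^\top Zu_i|\le A\|Z\|$ and $|\operatorname{tr}Z|\le A\|Z\|$. Summing a geometric series gives

$$|T|\le2A\alpha_{j+1}\|Z\|\le K\alpha_{j+1}\|Z\|\le\alpha_j\|Z\|/K.\tag{2}$$

Choose a *leading eigenvector* $e$ of $Z$, meaning a unit eigenvector with eigenvalue $\sigma\|Z\|$ for some $\sigma=\pm1$. Call $Z$ *simple* if $\big\|Z-\sigma\|Z\|ee^\top\big\|<\|Z\|/A$. Suppose that $j\le k$, that $Z$ is simple, and that $|\langle e,u_{j+1}\rangle|\ge\omega$. Then

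$$\frac{\sigma\langle W_{j+1},Z\rangle}{\|Z\|}\ge\omega(Q\omega-R\sqrt m)-1\ge\tfrac32R-1\ge2 .$$

By (2), the tail after stage $j+1$ is at most $\alpha_{j+1}\|Z\|$ in absolute value. Under these conditions, therefore,

$$\alpha_{j+1}\|Z\|\ \le\ \sigma T\ \le\ K\alpha_{j+1}\|Z\| .\tag{3}$$

**A simulated oracle.** We run the algorithm against an oracle that discloses the stage-$j$ variables in round $j$. The oracle may also *spoil* a block, in which case it discloses all of that block's variables. The remaining blocks are *intact*. Let $\mathcal F_j$ denote everything disclosed by the end of round $j$, including which blocks were spoiled.

Consider a query $z=(Z_1,\dots,Z_r)$ in round $j\le k$. List the blocks that are intact at the start of the round and have $Z_b\ne0$ as $b_1,b_2,\dots$, in decreasing order of $\alpha_{b,j}\|Z_b\|$, breaking ties by index. The scales $\alpha_{b,j}$ are determined by $\mathcal F_{j-1}$.

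Let $T_b$ be the tail of $Z_b$ after stage $j$, and let

$$H=\langle w,z\rangle-\sum_iT_{b_i}.$$

Then $H$ is determined by $z$, $\mathcal F_{j-1}$, and the variables $u_{b,j},\xi_{b,j}$. Say that block $b$ *admits* $z$ if

$$\|Z_bu_{b,j}\|<\omega\|Z_b\|/A .$$

Let $\ell\ge0$ be the largest integer such that $b_1,\dots,b_\ell$ all admit $z$. The simulated answer is $+1$ if

$$H+T_{b_1}+\dots+T_{b_\ell}\tag{4}$$

is nonnegative, and $-1$ otherwise.

At the end of the round, the oracle spoils blocks by three rules.

1. For each query with $\ell\ge2$, it spoils $b_1,\dots,b_\ell$.
2. For each query with $\ell=1$, it spoils $b=b_1$ if $Z_b$ is not simple, or if $\alpha_{b,j+1}\|Z_b\|\le|H|\le K\alpha_{b,j+1}\|Z_b\|$.
3. Let $N_b$ be the number of queries in this round with $\ell=1$ and $b_1=b$. The oracle spoils $b$ if $N_b>G/2$, or if one of these queries has $|\langle e,u_{b,j+1}\rangle|<\omega$, where $e$ is the leading eigenvector of its block $Z_b$.

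**The simulated answers are determined by $\mathcal F_j$.** By induction, the queries of round $j$ are determined by $\mathcal F_{j-1}$. If $\ell=0$, or if $b_1,\dots,b_\ell$ are all spoiled, then every term of (4) has been disclosed.

In the remaining case, $\ell=1$ and $b=b_1$ stays intact. Rules 2 and 3 then ensure that (3) holds, and that $|H|$ lies outside the interval in (3). If $|H|$ is above that interval, (4) has the sign of $H$. If it is below, (4) has the sign $\sigma$ of the leading eigenvalue of $Z_b$. In both cases, $\mathcal F_j$ determines the answer.

**The law of the undisclosed variables.** We claim the following for $j=1,\dots,k+1$:

> Given $\mathcal F_{j-1}$, the undisclosed variables are independent. For each intact $b$, the vector $u_{b,j}$ is uniform on a set containing at least half of $[M_j]^m$. All other undisclosed variables have their original laws.

This holds for $j=1$. Suppose it holds for some $j\le k$, and disclose stage $j$. The variables that remain undisclosed are independent and have their original laws. Rules 1 and 2, and the test $N_b>G/2$, are now determined.

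For each block that survives them, the last test asks whether $u_{b,j+1}$ lies in a set that is also determined. By (1), this set has relative size at most $N_b/M_{j+1}\le1/2$. Conditioning on the outcomes of these separate tests, and on the variables of the spoiled blocks, gives the claim for $j+1$.

**Few blocks are spoiled.** Condition on $\mathcal F_{j-1}$, and fix a query of round $j$. If $b$ admits it, then $|\langle e,u_{b,j}\rangle|<\omega$ for the leading eigenvector $e$ of $Z_b$. By (1) and the claim, this has probability at most $q=2/M\le1/2$, independently across blocks. So $P(\ell\ge i)\le q^i$, and the expected number of blocks that this query spoils by Rule 1 is at most

$$2q^2+\sum_{i\ge3}q^i\le3q^2=\frac{12}{M^2}.$$

If $Z_{b_1}$ is not simple, it has a unit eigenvector $f\perp e$ whose eigenvalue is at least $\|Z_{b_1}\|/A$ in absolute value. Admission then also forces $|\langle f,u_{b_1,j}\rangle|<\omega$, so it has probability at most $2/M^2$.

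The variable $g_{b_1,j}$ is independent of $\ell$ and $H$, and the $G$ possible intervals in Rule 2 are disjoint. Hence the interval condition of Rule 2 applies with probability at most $2/(MG)$.

Given stage $j$, Rule 3 spoils $b$ with probability at most $2N_b/G$. This is trivial if $N_b>G/2$, and follows from (1) otherwise. Each query contributes at most $2/M$ to $\mathbb E\sum_bN_b$. So Rule 3 spoils at most $4/(MG)$ blocks per query in expectation.

Since $G\le M$, the expected total number of spoiled blocks is at most $20n/(MG)\le r/50$. With probability at least $24/25$, at least $r/2$ blocks are therefore intact after round $k$.

**The simulated answers are correct.** Fix a query of round $j$, and condition on $\mathcal F_{j-1}$ and all the $u_{b,j}$. This determines $\ell$. If the list has no block $b_{\ell+1}$, then (4) equals $\langle w,z\rangle$.

Otherwise, let $b=b_{\ell+1}$ and $\mu=\alpha_{b,j}\|Z_b\|$. By (2) and the order of the list, (4) differs from $\langle w,z\rangle$ by at most

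$$r\mu/K=\mu/(8m^2A).$$

Since $b$ does not admit $z$, some coordinate of $Z_bu_{b,j}$ is at least $\omega\|Z_b\|/(A\sqrt m)$ in absolute value. Thus $\langle w,z\rangle$ is an affine function of the corresponding coordinate of $\xi_{b,j}$, with slope at least $\mu/(2m^{3/2}A)$ in absolute value. Given all other variables, at most one of the $R$ equally likely values of this coordinate makes $|\langle w,z\rangle|\le\mu/(8m^2A)$. The simulated answer is therefore wrong with probability at most $1/R$.

By a union bound, the simulated and true runs coincide except with probability at most $n/R\le1/1000$.

**The error rate.** The classifier returned in the simulated run is determined by $\mathcal F_k$. Given $\mathcal F_k$ and all the vectors $u_{b,j}$, the signs $s_b$ of the intact blocks are independent and uniform. For each such block, at least one value of $s_b$ makes the classifier wrong on at least half the mass of the core. With conditional probability at least $1/2$, this happens in at least half of the intact blocks.

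If at least $r/2$ blocks are intact, the error rate is then at least

$$\frac r4\cdot\frac12\cdot\frac{9\epsilon}r>\epsilon .$$

So the true run fails with probability at least $\frac{24}{25}\cdot\frac12-\frac1{1000}>\frac13$. $\square$

*Proof of Theorem 5.1.* Let $m=\lceil\log_2(1/\epsilon)\rceil$ and $r=\lfloor d/(2m^2)\rfloor$. Let $a=a'-a''$, where $a'$ and $a''$ are independent and uniform in $\{0,1\}^m$, conditioned on $a\ne0$.

The examples have entries in $\{-1,0,1\}$. To place them in $\{0,1\}^d$, replace $x$ by its positive and negative parts $(x^+,x^-)$, replace $w$ by $(w,-w)$, and pad with zeros. Each query in the new space is equivalent to one query in the old space.

For any $u_1,\dots,u_{k+1}$, the vector $(\langle a',u_j\rangle)_j$ takes at most $(2m)^{k+1}M^kG$ values. Two independent copies of it coincide with probability at least the reciprocal of this number. Also, $P(a'=a'')=2^{-m}\le\epsilon$. So the hypothesis of Lemma 5.2 holds provided that

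$$M^kG\le E:=\frac1{10\epsilon(2m)^{k+1}}.\tag{5}$$

Next we bound the margin. An example in a core has $|\langle w,x\rangle|\ge\alpha_{k+2}$. For any other example, let $j$ be the first stage with $\langle a,u_j\rangle\ne0$. The earlier stages contribute zero, and $\langle W_j,aa^\top\rangle\ge Q-mR\ge1$. By (2), the tail is at most $\alpha_jm/K\le\alpha_j/2$ in absolute value. Hence every example satisfies

$$|\langle w,x\rangle|\ge K^{-2G(k+1)}.$$

The Euclidean norms satisfy $\|w\|\|x\|\le2A\sqrt{2r}\,m\le K$, so the margin is at least $K^{-5kG}$. Under (5), we have $\log_2K\le c_0L$ for an absolute constant $c_0\ge1$. With $C=5c_0$, the margin is therefore at least $2^{-\Lambda}$ whenever $G\le\Lambda/(CkL)$.

Suppose that $E^{1/(k+1)}\ge4$, and choose

$$G=\Big\lfloor\min\Big\{\frac{\Lambda}{CkL},\ E^{1/(k+1)}\Big\}\Big\rfloor,\qquad M=\big\lfloor(E/G)^{1/k}\big\rfloor .$$

Then $G\ge1$, $M\ge\max\{G,4\}$, and (5) holds. Moreover,

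$$MG\ge\tfrac12E^{1/k}G^{1-1/k}=\Omega\Big(\frac1{m^2kL}\min\big\{\Lambda^{1-1/k}\epsilon^{-1/k},\ \epsilon^{-2/(k+1)}\big\}\Big).$$

By Lemma 5.2, an algorithm that learns every target of this margin has $n>rMG/1000$. Since $r\ge d/(4m^2)$ and $m=O(L)$, this is the stated bound.

If instead $E^{1/(k+1)}<4$, then $\epsilon^{-2/(k+1)}=O(m^2)$, and it suffices to prove $n=\Omega(d)$. Take $\mathcal D$ uniform on the coordinate vectors and $w$ uniform in $\{\pm1\}^d$, which has margin $d^{-1/2}\ge2^{-\Lambda}$. With its randomness fixed, the algorithm has at most $2^n$ outputs. By Hoeffding's inequality, each output has error rate at most $1/4$ for at most an $e^{-d/8}$ fraction of the targets. Thus $2^ne^{-d/8}\ge2/3$, which gives $n=\Omega(d)$ because $d\ge8$. $\square$

Combining the three theorems gives the tradeoff announced in the introduction.

**Corollary 5.3.** *Let $\delta=1/3$ and $d\ge2\lceil\log_2(1/\epsilon)\rceil^2$.*

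*(a) If $CkL\le\Lambda\le\epsilon^{-1/(k+1)}$, the optimal $k$-batch budget for margin $2^{-\Lambda}$ is $\tilde\Theta(d\,\Lambda^{1-1/k}\epsilon^{-1/k})$. This holds both over all distributions on $\mathbb R^d$ and over all distributions on $\{0,1\}^d$.*

*(b) If $k$ is fixed, $\epsilon\to0$ and $d=\epsilon^{-o(1)}$, the optimal $k$-batch budget over all targets and all distributions on $\{0,1\}^d$ is $\epsilon^{-2/(k+1)+o(1)}$.*

The rate $\epsilon^{-1/k}$ fails even in a fixed dimension. Fix $m>k+1$, take $r=1$, and draw $a',a''$ from $[J]^m$ with $J=\lceil\epsilon^{-1/m}\rceil$. For small $\epsilon$, the same collision argument shows that Lemma 5.2 applies with $G=M=\lfloor(10\epsilon)^{-1/(k+1)}/(mJ)\rfloor$. So dimension $m^2$ requires $\Omega_m(\epsilon^{-2/(k+1)+2/m})$ queries. For every $k\ge2$, this exceeds $\epsilon^{-1/k}$ polynomially once $m$ is a large enough constant.

Very small margins are needed in the construction only to defeat synthesized queries. Take $r=1$ and $G=M$ in the proof of Theorem 5.1. For a label or comparison query $Z$ on examples, the numbers $\langle W_1,Z\rangle,\dots,\langle W_{k+1},Z\rangle,s\operatorname{tr}Z$ are integers, and by (2) the first nonzero one determines the answer. The answers are therefore unchanged if we replace every $g_j$ by $1$, which raises the margin to $\epsilon^{O(k)}$. At this margin, for fixed $k$, labels and comparisons require $\tilde\Omega(\epsilon^{-2/(k+1)})$ queries, whereas Theorem 3.1 needs only $\tilde O(\epsilon^{-1/k})$ synthesized ones.

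## 6 The Optimal Cost When Each Batch Has a Set-Up Fee

So far the number of batches has been prescribed. We now let the learner choose it, under one of the price schedules that motivate [1]. A batch of $q$ queries costs $F+q^p$, where $F$ is a set-up fee and $0<p\le1$. The *optimal cost* is the least total spending limit under which learning is possible with $\delta=1/3$.

**Theorem 6.1.** *Fix $0<\beta<p$ such that $2p/\beta$ is not an integer. Let $\epsilon\to0$, with $F=\epsilon^{-\beta}$ and $2\lceil\log_2(1/\epsilon)\rceil^2\le d\le\epsilon^{-o(1)}$. Over all distributions on $\{0,1\}^d$, the optimal cost for arbitrary targets is*

$$\big(\lfloor2p/\beta\rfloor+o(1)\big)F .$$

*For targets of margin $2^{-\Lambda}$, where $\log^2(1/\epsilon)\le\Lambda\le\epsilon^{-o(1)}$, it is*

$$\big(\lfloor p/\beta\rfloor+1+o(1)\big)F .$$

*Proof.* Let $k=\lfloor2p/\beta\rfloor\ge2$, so that $2p/(k+1)<\beta<2p/k$. By Theorem 4.1, learning in $k$ batches costs at most $kF+\epsilon^{-2p/(k+1)-o(1)}=(k+o(1))F$.

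An algorithm that spends less than $kF$ uses at most $k-1$ batches and $O(\epsilon^{-\beta/p})$ queries. By Corollary 5.3(b), $k-1$ batches require $\epsilon^{-2/k+o(1)}$ queries, which is more than this for small $\epsilon$.

For the second statement, take $k=\lfloor p/\beta\rfloor+1\ge2$, so that $p/k<\beta<p/(k-1)$. Theorem 3.1 gives cost $kF+\epsilon^{-p/k-o(1)}=(k+o(1))F$. Theorem 5.1 shows that $k-1$ batches require $\epsilon^{-1/(k-1)+o(1)}$ queries, and the same argument applies. $\square$

Thus, when set-up fees dominate, even a very weak promise about the margin roughly halves the cost of learning.

## 7 Conclusions

We have determined how the number of queries needed to learn a linear separator depends on the number of batches, in two settings. Under a margin condition, the logarithm of the inverse margin takes the place of the disagreement coefficient, and in the range of Corollary 5.3(a) the resulting bound is optimal in all parameters up to logarithmic factors. For Boolean features with no margin condition, the optimal exponent is $2/(k+1)$. In both settings the algorithms are efficient, while the lower bound allows unlimited computation. So for these problems, additional running time does not improve the exponents.

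Two gaps remain when there is no margin. First, the dependence on the dimension lies between $d$ and $d^{2k/(k+1)}$, up to logarithmic factors. Second, our lower bound applies to arbitrary real features, but the matching upper bound needs bounded precision. We do not know whether unbounded precision makes the exponent larger still.

The tradeoff between rounds and total work has a long history for comparison trees, beginning with Valiant [14]. Labeling a pool is the point location problem for linear decision trees [4], and any algorithm for it gives a learner with $N=\tilde O(d/\epsilon)$. For fixed $k$ and $d\ge2\lceil\log_2N\rceil^2$, Theorem 5.1 therefore implies that locating a point among $N\ge d$ hyperplanes in $k$ rounds requires $d(N/d)^{2/(k+1)}$ linear tests, up to factors polylogarithmic in $N$. This holds even with randomization and with coefficients in $\{0,1\}$. It would be interesting to know whether the same method gives round lower bounds for specific arrangements, such as that of subset sum.
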